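\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\begin{document}
\title{An Inertial Rescaled Greedy Algorithm for Compact Dictionaries in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the symmetric convex hull of a compact dictionary in a Hilbert space has entropy numbers $\mathcal O(n^{-\alpha})$, $\alpha>1/2$. We give a randomized greedy algorithm that stores a fixed number of vectors and, with at most $m$ exact greedy steps, approximates any element of this hull with root mean square error $\mathcal O(m^{-2\alpha/(2\alpha+1)}\log^5m)$. This is faster than $m^{-1/2}$ for every $\alpha>1/2$, and the constant does not depend on the dimension. We also show that no entropy condition improves the worst case rate $m^{-1/2}$ of the Rescaled Pure Greedy Algorithm, as long as it admits all dictionaries in $\R^4$.
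\end{abstract}
\maketitle

\section{Introduction}

A greedy algorithm approximates an element $f$ of a Hilbert space $H$ by selecting one element of a dictionary $\cD$ at a time. It is judged by the cost of a step and by the decay of the error $\|f-f_m\|$, usually for $f$ in the closed convex hull $K$ of $\pm\cD$. The Pure Greedy Algorithm ({\bf PGA}) has the cheapest step, but its worst case exponent is only about $0.182$, see \cite{KS}. The Relaxed Greedy Algorithm and the Orthogonal Greedy Algorithm ({\bf OGA}) converge like $m^{-1/2}$, see \cite{DT}. Petrova \cite{P} obtained the same rate for the Rescaled Pure Greedy Algorithm ({\bf RPGA}), which follows each step of the {\bf PGA} by one multiplication with a scalar.

The rate $m^{-1/2}$ is optimal over all dictionaries, but many dictionaries used in practice are compact and allow more. For example, for shallow neural networks the entropy numbers of $K$ satisfy
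\begin{equation}\label{ent}
\varepsilon_n(K)\le C_0n^{-\alpha},\quad n\ge1,\qquad\hbox{with }\alpha>1/2,
\end{equation}
see \cite{SX2}. Siegel and Xu \cite{SX1} proved that under \eqref{ent} the {\bf OGA} converges like $m^{-\alpha}$. However, the {\bf OGA} works with all previously selected elements at every step, while the {\bf RPGA} carries a single vector. This raises the question of whether an algorithm with the cost of the {\bf RPGA} can profit from \eqref{ent} at all.

Faster rates for such algorithms are known when $f$ is an interior point of $K$, see \cite{CWS,BLO}, and when $K$ is strongly convex, see \cite{GH}. Neither can happen for a compact $K$ of infinite dimension. Kernel thinning \cite{DM} improves on $m^{-1/2}$ for kernel dictionaries, but it starts from an expansion of $f$ with about $m^2$ terms. In the negative direction, Blanchard \cite{Bl} showed that for the related feasibility problem with a separation oracle, algorithms with nearly linear memory cannot improve the exponent $1/2$ in a wide range of accuracies.

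In this paper we answer the question affirmatively. We introduce the Inertial Rescaled Greedy Algorithm ({\bf IRGA}), which stores a fixed number of vectors and scalars and uses a fixed number of vector operations per step. We prove that for every compact dictionary satisfying \eqref{ent} and every $f\in K$,
\begin{equation}\label{main}
\big(\E\|f-f_m\|^2\big)^{1/2}\le C(C_0,\alpha)\,m^{-\frac{2\alpha}{2\alpha+1}}\log^5m .
\end{equation}
The algorithm does not use $\alpha$ or $C_0$. To our knowledge, this is the first rate beyond $m^{-1/2}$ at this cost under an entropy condition alone. Up to logarithms, accuracy $\epsilon$ takes $\epsilon^{-1-1/(2\alpha)}$ vector operations. The known estimates give $\epsilon^{-2}$ for the {\bf RPGA} and $\epsilon^{-2/\alpha}$ for the standard implementation of the {\bf OGA}. The new count is the smallest of the three when $1/2<\alpha<3/2$, although the {\bf OGA} selects fewer elements.

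The {\bf IRGA} is randomized. It needs the exact greedy step, the number $m$, and a bound for the $\cA_1(\cD)$ norm of $f$, which we normalize to one. In infinite dimension it also uses a projection onto a finite dimensional subspace close to $\cD$, whose dimension does not enter \eqref{main}. We do not reach the rate $m^{-\alpha}$ of the {\bf OGA}, and we do not know whether the exponent in \eqref{main} is the best possible at this cost.

The algorithm applies the greedy selection to a position vector, and a randomized {\bf PGA} update to its velocity. This type of motion comes from Monte Carlo methods, namely the bouncy particle and boomerang samplers \cite{BVD,BGKR}. Redrawing the component of the velocity along the gradient appears in \cite{MDS}. The comparison of a trajectory with its time reversal is taken from statistical mechanics \cite{Cr}, and so is the virial identity. The main point of our proof is that these two tools control each other, so that no mixing time estimate is needed and the dimension never appears.

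In \S\ref{prelim}, we fix notation and list the known facts that we use. In \S\ref{lower}, we show that the {\bf RPGA} and related algorithms do not profit from compactness. The {\bf IRGA} is defined in \S\ref{alg}, one of its phases is analyzed in \S\ref{phase}, and the convergence rates are derived in \S\ref{rates}.

\section{Notation and Preliminaries}\label{prelim}

Throughout, $H$ is a real Hilbert space and $\cD$ is a compact subset of its unit ball. We do not require $\|\varphi\|=1$ for $\varphi\in\cD$, since network dictionaries are not normalized. We denote by $K:=\cA_1(\cD,1)$ the closed convex hull of $\pm\cD$. The entropy number $\varepsilon_n(K)$ is the smallest $\varepsilon$ for which $2^n$ closed balls of radius $\varepsilon$ cover $K$.

A {\it greedy step} at $x\in H$ returns an element $\varphi(x)\in\pm\cD$ such that
$$
\lan x,\varphi(x)\ran=\max_{\varphi\in\cD}|\lan x,\varphi\ran|.
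$$
Ties are broken by a fixed measurable rule. The {\bf RPGA} starts from $f_0=0$, selects $\varphi_m=\varphi(f-f_{m-1})$, and takes for $f_m$ the orthogonal projection of $f$ onto the span of
$$
\hat f_m:=f_{m-1}+\lan f-f_{m-1},\varphi_m\ran\varphi_m .
$$
The following estimate is Theorem 3.1 in \cite{P}, whose proof needs only $\|\varphi\|\le1$.

\begin{theorem}\label{petrova}
If $f\in K$, then the output of the {\bf RPGA} satisfies $\|f-f_m\|\le m^{-1/2}$, $m\ge1$.
\end{theorem}

We write $\gamma$ for the standard Gaussian measure on any Euclidean space, and also for its density. The relative entropy of two probability measures is $\KL(\PP|\QQ):=\E_\PP\log(d\PP/d\QQ)$. For a random vector $X$, we abbreviate $\KL(X):=\KL(\hbox{law of }X\,|\,\gamma)$. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

\begin{lemma}\label{tools}
The following statements hold.
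\begin{enumerate}
\item[(i)] Let $\KL(\PP|\QQ)<\infty$, and let $X$ be a random vector whose law under $\QQ$ is $\gamma$. Put $\Pi:=\KL(\PP|\QQ)-\KL(X)$, where $\KL(X)$ is computed under $\PP$. Then $\Pi\ge0$, and $\E_\PP Y\le\Pi$ whenever $\E_\QQ(e^Y|X)\le1$. If the pair $(X,v)$ has law $\gamma$ under $\QQ$, then $\KL(v)\le\Pi$.
\item[(ii)] For every random vector $v$ there is, on an enlarged probability space, a standard Gaussian vector $z$ with $\E\|v-z\|^2\le2\KL(v)$.
\item[(iii)] If $\Psi\ge0$ and $\sqrt\Psi$ is $1$-Lipschitz, then $\|\Psi\|_{L_4(\gamma)}\le C(1+\|\Psi\|_{L_1(\gamma)})$.
\end{enumerate}
\end{lemma}

Part (i) combines the chain rule and the variational formula for relative entropy. Part (ii) is Talagrand's transportation inequality \cite{Ta}, and (iii) follows from Gaussian concentration, see \cite{Le}.

\section{A lower bound for the Rescaled Pure Greedy Algorithm}\label{lower}

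We first explain why a new algorithm is needed. Fix $k\ge1$ and $A\ge1$, and write $e_j:=\|f-f_j\|$. Consider any algorithm that starts from $f_0=0$, selects $\varphi_j=\varphi(f-f_{j-1})$, and has the following two properties.
\begin{itemize}
\item[(a)] The approximant $f_j$ is a linear combination of $f_{j-1}$ and at most $k$ of the elements $\varphi_1,\dots,\varphi_j$.
\item[(b)] We have $\|f_j-f_{j-1}\|^2\le A(e_{j-1}^2-e_j^2)$.
\end{itemize}
The {\bf RPGA} has these properties with $k=1$ and $A=2$, as one sees by applying the Pythagorean theorem to $\hat f_j-f_{j-1}$ and to $f_j-\hat f_j$. Projection of $f$ onto the span of $f_{j-1}$ and any $k$ selected elements has them with $A=1$. This includes the greedy algorithm with free relaxation, see \cite{Te}.

\begin{theorem}\label{lowerthm}
There is $c=c(k,A)>0$ with the following property. For every $m$ there are a normalized dictionary of $2k+2$ elements in $\R^{2k+2}$ and an $f\in K$ such that every algorithm as above has $e_m\ge cm^{-1/2}$.
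\end{theorem}

\noindent{\bf Proof:} Write $\R^{2k+2}=\R^k\oplus\R e\oplus\R^{k+1}$, where $\|e\|=1$. Let $u_0,\dots,u_k\in\R^k$ be the unit vertices of a regular simplex centered at the origin. Let $b_0,\dots,b_k$ be an orthonormal basis of $\R^{k+1}$, with average $b$. For a small $\delta>0$, the dictionary consists of the vectors $b_i$ and
$$
\psi_i:=\sqrt{1-\delta^2}\,u_i+\delta e,\qquad i=0,\dots,k.
$$
We take for $f$ the average of all its elements, that is, $f=(b+\delta e)/2$.

When $\delta=0$, the vector $b$ and any $k$ dictionary elements are linearly independent. By continuity, there are $\delta_0$ and $C_k$, depending only on $k$, such that
\begin{equation}\label{indep}
|s|+\sum_{\varphi\in\Lambda}|c_\varphi|\le C_k\Big\|sh+\sum_{\varphi\in\Lambda}c_\varphi\varphi\Big\|
\end{equation}
for all scalars $s,c_\varphi$, whenever $\delta\le\delta_0$, $\|h-b/2\|\le2\delta$, and $\Lambda\subset\cD$ has at most $k$ elements. We may assume that $(k+1)\delta_0^2\le3$.

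If no $\pm\psi_i$ is selected in the first $m$ steps, then $e_m\ge\delta/2$. Otherwise, let $j\le m$ be the first step at which this happens. Then $f_{j-1}$ is in the span of the $b_i$, and the selection rule gives $|\lan f-f_{j-1},b_i\ran|\le\delta^2/2$ for all $i$. Hence $e_{j-1}\le\delta$. It follows from (b) that
$$
\|f_l-b/2\|\le2\delta\quad\hbox{for }l\ge j-1,\qquad\sum_{l=j}^m\|f_l-f_{l-1}\|\le\delta\sqrt{Am}.
$$
Put $y_l:=\delta+|\lan f_l,e\ran|$, so that $y_{j-1}=\delta$. By (a) and \eqref{indep} with $h=f_{l-1}$, we have $y_l\le y_{l-1}(1+C_k\|f_l-f_{l-1}\|)$. Therefore $y_m\le\delta\exp(C_k\delta\sqrt{Am})$. For $\delta=4cm^{-1/2}$ with $c$ small enough, this gives $|\lan f_m,e\ran|\le\delta/4$, and so $e_m\ge\delta/4$. \hfill$\Box$

\medskip
The entropy numbers of the unit ball of $\R^{2k+2}$ decay exponentially. Thus, for these algorithms no estimate of the form $C(C_0,\alpha)m^{-\beta}$ with $\beta>1/2$ can follow from \eqref{ent}, however large $\alpha$ is.

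\section{The Inertial Rescaled Greedy Algorithm}\label{alg}

Fix $f\in K$ and $m\ge3$. Let $H_0\subset H$ be any finite dimensional subspace whose orthogonal projector $P$ satisfies
\begin{equation}\label{proj}
\|\varphi-P\varphi\|\le1/m,\qquad\varphi\in\cD.
\end{equation}
It exists since $\cD$ is compact. If $H$ is finite dimensional, one can take $H_0=H$. For $X=(x,x_0)\in H_0\oplus\R$, one greedy step gives
$$
g(X):=\big(P(\varphi(x)-f),\ {\rm sign}\,x_0\big),\qquad
V(X):=\lan X,g(X)\ran=\max_{\varphi\in\cD}|\lan x,\varphi\ran|-\lan x,f\ran+|x_0|,
$$
where ${\rm sign}\,0:=1$. The function $V$ is convex with subgradient $g$, and $V\ge0$ because $f\in K$. The extra coordinate serves only to ensure that $1\le\|g\|\le3$.

We denote by $[t]$ the point of the interval $[-1/2,1/2]$ nearest to $t$. The parameters of the algorithm are
$$
a:=\frac{a_0}{\sqrt{\log m}},\qquad L:=\lceil8a^{-3}\log m\rceil,\qquad M:=\frac m{4(L+1)},
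$$
where $a_0\le1/12$ is an absolute constant that is fixed in \S\ref{rates}. The algorithm consists of phases. A phase has an intensity $N$ and a duration $S$, and it moves the current position $X$ as follows.

\bigskip\noindent{\bf Phase}($N,S$):
\begin{itemize}
\item Draw a standard Gaussian velocity $v\in H_0\oplus\R$, and set $u:=0\in H$.
\item Run a Poisson clock of rate $N$ on the time interval $[0,S]$. Between its rings, follow the equations $X'=v$, $v'=-X$. That is, over a time $\theta$ replace $(X,v)$ by
$$
(X\cos\theta+v\sin\theta,\ v\cos\theta-X\sin\theta).
$$
\item At each ring, make a greedy step to find $\varphi=\varphi(x)$, $g=g(X)$ and $V(X)$. If $V(X)>1$, put $c:=a^2$. If $V(X)\le1$, draw a real number $\eta$ with density $\big(1-[a\|g\|\eta]\big)\gamma(\eta)$, and put
$$
\xi:=\frac{\lan v,g\ran}{\|g\|},\qquad c:=\frac{\xi-\eta}{\|g\|}.
$$
In both cases, replace $v$ by $v-cg$ and $u$ by $u+c\varphi$.
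\end{itemize}

\medskip\noindent{\bf IRGA}($m,\cD$):
\begin{itemize}
\item {\bf Step $0$}: Draw a standard Gaussian $X\in H_0\oplus\R$, and set $N:=1$.
\item {\bf Step $j$}, $1\le j\le L$: Draw $S_j$ uniformly from $[0,1]$ and run {\bf Phase}($N,S_j$). If $S_j\le1/2$, replace $N$ by $\min\{(1+a^3)N,M\}$.
\item {\bf Step $L+1$}: Draw $S_{L+1}$ uniformly from $[1/2,1]$ and run {\bf Phase}($N,S_{L+1}$). Let $h$ be the orthogonal projection of $f$ onto the span of $u$.
\item If $M<1$, or if the total number of greedy steps is about to exceed $m/2$, abandon the phases and put $h:=0$.
\item Run the {\bf RPGA} for $\lfloor m/2\rfloor$ steps. Define $f_m$ to be its output or $h$, whichever is closer to $f$.
\end{itemize}
\bigskip

The algorithm makes at most $m$ greedy steps, and $f_m$ is a linear combination of at most $m/2$ dictionary elements. Besides $f$, the phases carry only the vectors $X$, $v$ and $u$. The coefficients of $h$ are never revised, except for one common rescaling at the end. To draw $\eta$, take a standard Gaussian $\zeta$, and return $\zeta$ with probability $(1-[a\|g\|\zeta])/2$ and $-\zeta$ otherwise.

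Note that with $\eta=0$, the update of $v$ would be a {\bf PGA} step along $g$. Instead of removing the component $\xi$ of $v$, we replace it by a random number with a slightly negative mean. As we shall see, $v$ then stays close to a Gaussian vector. This keeps $\sum cg$ small, while $\sum c$ grows in proportion to the number of steps.

\section{Estimates for one phase}\label{phase}

With $z$ a standard Gaussian vector in $H_0$, we measure the size of the dictionary by
\begin{equation}\label{widths}
w:=1+\E\max_{\varphi\in\cD}|\lan z,\varphi\ran|,\qquad
\omega(t):=\E\max_{b\in tPK}\big(\lan z,b\ran-\|b\|^2\big),\qquad
\kappa:=w\,(1+\omega(m)).
\end{equation}
The function $\omega$ is a localized Gaussian width, of the type that governs least squares estimation over convex sets, see \cite{Ch}. The number $\kappa$ plays the role of the dimension.

In this section we fix $1\le N\le m$ and run one phase on the whole interval $[0,1]$. The initial position $X_0$ is random, with $\KL(X_0)<\infty$. We denote by $Z_s=(X_s,v_s)$ the state at time $s$, taken to be right continuous. At the $i$-th ring $r_i$, we write $g_i,V_i,c_i,\xi_i,\eta_i$ for the quantities computed there. If $V_i>1$, we let $\xi_i=\eta_i$ be an unused standard Gaussian number.

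Sums over $i$ run over the rings in $[0,s]$, and $\nu_s$ is their number. The sums $\sum'$ and $\sum''$ are restricted to $V_i\le1$ and to $V_i>1$, respectively. A ring increases $\|Z\|$ by at most $1+|\eta_i|$, so $Z_s$ has bounded second moments. We repeatedly use the compensation formula for the Poisson clock,
\begin{equation}\label{comp}
\E\sum_i\phi(Z_{r_i-})=N\int_0^s\E\,\phi(Z_r)\,dr .
\end{equation}

Let $\chi$ be the continuous function on $[0,\infty)$ with $\chi(0)=0$, slope $a$ on $[0,1]$ and slope $a^2$ on $[1,\infty)$. We define
$$
F_s:=\KL(X_s)+N\,\E\chi(V(X_s)),\qquad R_s:=a^2N\int_0^s\E V(X_r)\,dr,\qquad B_s:=\sum_ic_ig_i .
$$
For a state $Z=(X,v)$, we also put
$$
y(Z):=\begin{cases}a\lan g(X),v\ran,&V(X)\le1,\\ a^2\lan g(X),v\ran,&V(X)>1,\end{cases}
\qquad
\bar y(Z):=\begin{cases}[y(Z)],&V(X)\le1,\\0,&V(X)>1.\end{cases}
$$
Since $g$ is a subgradient of $V$, we have $\frac d{dr}V(X_r)=\lan g(X_r),v_r\ran$ for almost every $r$. Hence
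\begin{equation}\label{chain}
\chi(V(X_s))-\chi(V(X_0))=\int_0^sy(Z_r)\,dr .
\end{equation}
It is here that the greedy step has to be exact.

Let $\PP_s$ be the law of the trajectory on $[0,s]$. We compare it with a law $\QQ_s$ that is generated backward in time. Draw $Z_s$ from $\gamma$ and run the rotation backward. At the rate $N(1-\bar y(Z_r))$, which lies between $N/2$ and $3N/2$, draw a fresh standard Gaussian $\xi$ and undo a ring. If $V\le1$, this means replacing the component of $v$ along $g/\|g\|$ by $\xi$. If $V>1$, it means adding $a^2g$ to $v$. We set
$$
\Pi_s:=\KL(\PP_s|\QQ_s)-\KL(X_s).
$$

Under $\QQ_s$, the position $X_{r_i}$ is known before $\xi_i$ is drawn. Thus, for any function $\phi$ with
$$
\Lambda(X):=\log\int e^{\phi(X,\xi)}\,d\gamma(\xi)<\infty,
$$
the martingale property in backward time gives
\begin{equation}\label{mart}
\E_{\QQ_s}\Big(\exp{\sum}'\big(\phi(X_{r_i},\xi_i)-\Lambda(X_{r_i})\big)\,\Big|\,X_s\Big)\le1 .
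\end{equation}
The next proof shows that $\KL(\PP_s|\QQ_s)$ is finite. Therefore, Lemma \ref{tools}(i) yields
\begin{equation}\label{gibbs}
\E{\sum}'\phi(X_{r_i},\xi_i)\le\Pi_s+\E{\sum}'\Lambda(X_{r_i}),\qquad\qquad\KL(v_s)\le\Pi_s .
\end{equation}
Our first lemma bounds $\Pi_s$ by the decrease of $F$, up to a small multiple of $R_s$.

\begin{lemma}\label{entropy}
For $0\le s\le1$, we have $F_s+\frac12\Pi_s\le F_0+1+5a^2R_s$.
\end{lemma}

\noindent{\bf Proof:} Given its rings $r_1<\dots<r_\nu$, a trajectory is determined by $(Z_0,\eta_1,\dots,\eta_\nu)$, and also by $(Z_s,\xi_1,\dots,\xi_\nu)$. For fixed $X$, a ring maps $(v,\eta_i)$ to $(v-c_ig_i,\xi_i)$. This map is an exchange of two orthogonal coordinates if $V_i\le1$, and a translation if $V_i>1$. The motion between rings is orthogonal. Hence the passage from one description to the other preserves Lebesgue measure, and
\begin{equation}\label{norms}
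\|Z_s\|^2+\sum_i\xi_i^2-\|Z_0\|^2-\sum_i\eta_i^2={\sum}''\big(-2y(Z_{r_i-})+a^4\|g_i\|^2\big).
\end{equation}
If $p_0$ is the density of $Z_0$, then the densities of $\PP_s$ and $\QQ_s$ are, respectively,
$$
p_0(Z_0)\,e^{-Ns}\prod_iN(1-\bar y(Z_{r_i}))\gamma(\eta_i),\qquad
\gamma(Z_s)\,e^{-N\int_0^s(1-\bar y(Z_r))dr}\prod_iN(1-\bar y(Z_{r_i}))\gamma(\xi_i).
$$
By \eqref{norms},
$$
\log\frac{d\PP_s}{d\QQ_s}=\log\frac{p_0(Z_0)}{\gamma(Z_0)}-N\int_0^s\bar y(Z_r)\,dr+{\sum}''\Big(-y(Z_{r_i-})+\frac{a^4\|g_i\|^2}2\Big).
$$
The first term has mean $\KL(X_0)$, since $v_0$ is an independent standard Gaussian. The other terms are integrable, so $\KL(\PP_s|\QQ_s)<\infty$. We add $N$ times \eqref{chain}, take expectations, and use \eqref{comp} to obtain
\begin{equation}\label{balance}
F_s+\Pi_s=F_0+\E{\sum}'\big(a\|g_i\|\xi_i-[a\|g_i\|\xi_i]\big)+\frac{a^4}2\,\E{\sum}''\|g_i\|^2 .
\end{equation}
Since $V_i>1$ in the last sum, the last term is at most $5a^4\,\E\sum_iV_i=5a^2R_s$.

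For the middle term, we apply \eqref{gibbs} with $\phi=2(t-[t])$, where $t=a\|g\|\xi$. Under $\gamma$, the variable $t$ is a centered Gaussian with variance at most $9a^2$. The Cauchy--Schwarz inequality and $a_0\le1/12$ give
$$
\Lambda\le\int_{\{t>1/2\}}e^{2t}\,d\gamma\le e^{36a^2}e^{-1/(144a^2)}\le\frac2m .
$$
Thus the middle term in \eqref{balance} is at most $\Pi_s/2+N/m$, and the lemma follows. \hfill$\Box$

\medskip
The norm of $v_r$ grows with the dimension of $H_0$. We will only pair $v_r$ with combinations of the $g_i$, and the next lemma bounds these inner products in terms of $\kappa$.

\begin{lemma}\label{pair}
For $r,s\in[0,1]$, we have
\begin{equation}\label{coef}
\E\sum_ic_i^2\le C(N+\Pi_s),
\end{equation}
\begin{equation}\label{pairing}
\E|\lan B_s,v_r\ran|\le\tfrac18\E\|B_s\|^2+C(\kappa+\Pi_s+\Pi_r).
\end{equation}
\end{lemma}

\noindent{\bf Proof:} The choice $\phi=\xi^2/4$ in \eqref{gibbs} gives $\E\sum'\xi_i^2\le4\Pi_s+2N$. Given the past, each $\eta_i$ has second moment one, because $[\,\cdot\,]$ is odd. Since $\|g_i\|\ge1$, this proves \eqref{coef}.

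The symmetric convex set $\Gamma:=2PK\times[-1,1]$ contains every $g(X)$. Define
$$
\Psi_t(z):=\max_{b\in t\Gamma}\big(\lan z,b\ran-\|b\|^2\big)\ge0 .
$$
This function increases with $t$, and scaling $b$ shows that $\Psi_t/t$ decreases. The same is true of $\omega$. In particular, $\Psi_t\le(1+t/N)\Psi_N$, and
$$
\|\Psi_N\|_{L_1(\gamma)}\le\omega(2N)+\tfrac14\le2\omega(N)+\tfrac14 .
$$
The gradient of $\Psi_N$ at $z$ is the maximizer $b$. Comparing $b$ with $\lambda b$, $\lambda<1$, gives $\lan z,b\ran\ge2\|b\|^2$, and hence $\|b\|^2\le\Psi_N(z)$. Therefore $\sqrt{\Psi_N}$ is $1$-Lipschitz, and Lemma \ref{tools}(iii) gives
$$
\|\Psi_N\|_{L_4(\gamma)}\le C\mu,\qquad\mu:=1+\omega(N).
$$
Note that $\mu\le\kappa$. Moreover, $\mu\le wN$, so that $\mu^2/N\le\kappa$.

By \eqref{gibbs} and Lemma \ref{tools}(ii), there is a standard Gaussian $z$ with $\E\|v_r-z\|^2\le2\Pi_r$. Let $W:=\sum_i|c_i|$. Since $\pm B_s/16\in W\Gamma$, we have
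$$
|\lan B_s,v_r\ran|\le\Big(\frac{\|B_s\|^2}{16}+16\Big(1+\frac WN\Big)\Psi_N(z)\Big)+\Big(\frac{\|B_s\|^2}{16}+4\|v_r-z\|^2\Big).
$$
Finally, $W^2\le\nu_s\sum_ic_i^2$ and $\E\nu_s^2\le2N^2$. By H\"older's inequality and \eqref{coef},
$$
\frac1N\E\big(W\Psi_N(z)\big)\le\frac1N\Big(\E\sum_ic_i^2\Big)^{1/2}(\E\nu_s^2)^{1/4}\|\Psi_N\|_{L_4(\gamma)}
\le C\mu\sqrt{1+\frac{\Pi_s}N}\le C\Big(\mu+\frac{\mu^2}N+\Pi_s\Big).
$$
This proves \eqref{pairing}. \hfill$\Box$

\medskip
We now prove an estimate in the direction opposite to Lemma \ref{entropy}. Let
$$
\overline\Pi:=\int_0^1\Pi_s\,ds,\qquad\overline R:=\int_0^1R_s\,ds,\qquad\overline B:=\int_0^1\E\|B_s\|^2\,ds .
$$

\begin{lemma}\label{virial}
There is an absolute constant $C_1$, independent of $a_0$, such that
$$
\overline B+\overline R\le C_1\big(\kappa+\overline\Pi/a\big).
$$
\end{lemma}

\noindent{\bf Proof:} The equations of motion and integration by parts give
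$$
B_s=v_0-v_s-\int_0^sX_r\,dr=v_0-v_s-sX_s+\int_0^srv_r\,dr .
$$
Since $\lan X_{r_i},g_i\ran=V_i$, another integration by parts gives
$$
\lan B_s,X_s\ran=\sum_ic_iV_i+\int_0^s\lan B_r,v_r\ran\,dr .
$$
We take the inner product of the first identity with $B_s$ and substitute the second one. The result is
\begin{equation}\label{vir}
\|B_s\|^2+s\sum_ic_iV_i=\lan B_s,v_0\ran-\lan B_s,v_s\ran+\int_0^sr\lan B_s,v_r\ran\,dr-s\int_0^s\lan B_r,v_r\ran\,dr .
\end{equation}
The position no longer appears on the right.

Next, we estimate $\E\sum_ic_iV_i$ from below. Let $V_i\le1$, and put $\beta:=a\|g_i\|\le1/4$. By Gaussian integration by parts, the mean of $-\eta_i$ given the past is
$$
\int\zeta\,[\beta\zeta]\,d\gamma(\zeta)=\beta\,\gamma\{|\beta\zeta|<1/2\}\ge\beta/2 .
$$
In other words,
\begin{equation}\label{mean}
\E\big(-\eta_i/\|g_i\|\ \big|\ \hbox{past}\big)\ge a/2\qquad\hbox{if }V_i\le1 .
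\end{equation}
For the terms with $\xi_i$, we use \eqref{gibbs} with $\phi=-aV\xi/(2\|g\|)$. Here $\Lambda\le a^2V/8$ when $V\le1$, and so
$$
\E{\sum}'\frac{V_i\xi_i}{\|g_i\|}\ge-\frac{2\Pi_s}a-\frac a4\,\E{\sum}'V_i .
$$
Together with \eqref{mean} and $a\le1/4$, this gives
$$
\E\sum_ic_iV_i\ge\frac a4\,\E{\sum}'V_i+a^2\,\E{\sum}''V_i-\frac{2\Pi_s}a\ge R_s-\frac{2\Pi_s}a .
$$

We take expectations in \eqref{vir}, integrate over $s\in[0,1]$, and apply \eqref{pairing} to each of the four terms on the right. Since $\Pi_0=0$, we get
$$
\overline B+\int_0^1sR_s\,ds\le\frac12\overline B+C(\kappa+\overline\Pi)+\frac{2\overline\Pi}a .
$$
The function $R_s$ is nondecreasing, so $\int_0^1sR_s\,ds\ge\overline R/2$. The lemma follows. \hfill$\Box$

\section{Convergence rates}\label{rates}

We now fix $a_0:=\min\{1/12,\,1/(28C_1)\}$. The following theorem is the main result of the paper.

\begin{theorem}\label{mainthm}
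Let $\cD$ be a compact subset of the unit ball of $H$, let $f\in K$, and let $m\ge3$. Then the output of the {\bf IRGA}($m,\cD$) always satisfies $\|f-f_m\|^2\le3/m$, and
\begin{equation}\label{est}
\E\|f-f_m\|^2\le C\,\frac{w\,(1+\omega(m))}{m^2}\,\log^{10}m,
\end{equation}
where $w$ and $\omega$ are defined in \eqref{widths} and $C$ is an absolute constant.
\end{theorem}

\noindent{\bf Proof:} The first claim follows from Theorem \ref{petrova}. If $M<1$, then $m$ is bounded by an absolute constant and \eqref{est} follows as well. We therefore assume that $M\ge1$. We analyze the phases as if they were never abandoned, and account for that event at the end.

We begin by summing our estimates over the phases. Condition on $S_1,\dots,S_{j-1}$. Then the intensity $N_j$ of the $j$-th phase is fixed, and \S\ref{phase} applies to this phase, continued to time $1$. Denote the corresponding values of $F_0$, $\overline\Pi$, $\overline R$, $\overline B$ by $F^{(j)}$, $\overline\Pi_j$, $\overline R_j$, $\overline B_j$. They are nonnegative functions of $S_1,\dots,S_{j-1}$, and they are finite by induction on $j$. Since the first position is a standard Gaussian and $N_1=1$, we have $F^{(1)}\le w\le\kappa$.

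If $j\le L$ and $S_j=s>1/2$, then $F^{(j+1)}=F_s$. If $S_j=s\le1/2$, then the intensity grows by at most $a^3N_j$. Since $\chi(V)\le aV$, in this case
$$
F^{(j+1)}\le F_s+a^4N_j\,\E V(X_s).
$$
The integral of the last term over $s\in[0,1/2]$ equals $a^2R_{1/2}$, which is at most $2a^2\overline R_j$. We average over $S_j$ and use Lemmas \ref{entropy} and \ref{virial} to obtain
$$
\E_{S_j}F^{(j+1)}+\tfrac12\overline\Pi_j\le F^{(j)}+1+7a^2\overline R_j\le F^{(j)}+1+7C_1a^2\kappa+7C_1a\overline\Pi_j .
$$
By the choice of $a_0$, this implies
\begin{equation}\label{rec}
\E_{S_j}F^{(j+1)}+\tfrac14\overline\Pi_j\le F^{(j)}+2\kappa .
\end{equation}
For $j=L+1$, the same argument gives \eqref{rec} without its first term. We sum over $j$ and then apply Lemma \ref{virial} once more. This yields
\begin{equation}\label{last}
\E\overline\Pi_{L+1}\le CL\kappa,\qquad\E\overline B_{L+1}\le CL\kappa/a .
\end{equation}

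Next, we show that the coefficients of the last phase have a large sum. We have $N_{L+1}=M$ as soon as at least $L/4$ of $S_1,\dots,S_L$ are at most $1/2$, since $(1+a^3)^{L/4}\ge m$. By Hoeffding's inequality, this fails with probability at most $e^{-L/8}\le1/m$. Condition on durations for which $N_{L+1}=M$, and on $S_{L+1}=s\in[1/2,1]$. In the last phase, put
$$
Y:={\sum}'\Big(-\frac{a\xi_i}{4\|g_i\|}-\frac{a^2}{32}\Big).
$$
By \eqref{mart}, $\E_{\QQ_s}(e^Y|X_s)\le1$, and hence $\E_{\QQ_s}(e^{Y_+}|X_s)\le2$. Lemma \ref{tools}(i) gives $\E Y_+\le\Pi_s+1$. Let $T$ be the sum, over the rings with $V_i\le1$, of the differences between $-\eta_i/\|g_i\|$ and its mean given the past. This is a martingale sum, and $\E T^2\le M$. By \eqref{mean} and the inequality $a/2-a/8\ge a^2$,
$$
\sum_ic_i\ge a^2\nu_s-\frac4aY_+-|T| .
$$
Here $\nu_s$ is a Poisson variable with mean between $M/2$ and $M$. We apply Chebyshev's inequality to $\nu_s$ and $T$, and Markov's inequality to $Y_+$, to get
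\begin{equation}\label{mass}
{\rm Prob}\Big\{\sum_ic_i<\frac{a^2M}8\Big\}\le C\,\frac{1+\Pi_s}{a^4M}.
\end{equation}

The total number of rings in all phases is dominated by a Poisson variable with mean $(L+1)M=m/4$. It therefore exceeds $m/2$ with probability at most $4/m$. Let $\Omega$ be the event that this number is at most $m/2$, that $N_{L+1}=M$, and that $\sum_ic_i\ge a^2M/8$ in the last phase. The density of $S_{L+1}$ is at most $2$, so \eqref{last} and \eqref{mass} give
\begin{equation}\label{bad}
1-{\rm Prob}(\Omega)\le\frac{CL\kappa}{a^4M}.
\end{equation}

It remains to estimate the error on $\Omega$. The $H_0$ component of $B_s$ is $P\sum_ic_i(\varphi_i-f)$, where $\varphi_i$ is the element selected at the $i$-th ring. By \eqref{proj}, we have $\|(I-P)(\varphi_i-f)\|\le2/m$. Since $\nu_s\le m/2$ on $\Omega$,
$$
\Big\|u-\Big(\sum_ic_i\Big)f\Big\|^2\le\|B_s\|^2+\frac4{m^2}\Big(\sum_i|c_i|\Big)^2\le\|B_s\|^2+\frac2m\sum_ic_i^2 .
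$$
The projection $h$ is at least as close to $f$ as $u/\sum_ic_i$. Hence, by \eqref{coef} and \eqref{last},
$$
\E\big(\|f-h\|^2\,{\bf1}_\Omega\big)\le\frac{CL\kappa}{a^5M^2}.
$$
Outside $\Omega$, we use $\|f-f_m\|^2\le3/m$ and \eqref{bad}. Altogether,
$$
\E\|f-f_m\|^2\le\frac{CL\kappa}{a^5M^2}\le\frac{CL^3\kappa}{a^5m^2}\le C\,\frac{\kappa\log^{10}m}{m^2},
$$
which is \eqref{est}. \hfill$\Box$

\medskip
We finish by expressing this estimate in terms of entropy numbers, which proves \eqref{main}.

\begin{theorem}\label{entthm}
Let $\cD$, $f$ and $m$ be as in Theorem \ref{mainthm}.
\begin{enumerate}
\item[(i)] If $\varepsilon_n(K)\le C_0n^{-\alpha}$ for all $n\ge1$, with $\alpha>1/2$, then
$$
\big(\E\|f-f_m\|^2\big)^{1/2}\le C(C_0,\alpha)\,m^{-\frac{2\alpha}{2\alpha+1}}\log^5m .
$$
\item[(ii)] If $\varepsilon_n(K)\le C_0\exp(-c_0n^\beta)$ for all $n\ge1$, with $c_0,\beta>0$, then
$$
\big(\E\|f-f_m\|^2\big)^{1/2}\le C(C_0,c_0,\beta)\,m^{-1}(\log m)^{5+\frac1{2\beta}} .
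$$
\end{enumerate}
The constants do not depend on $H$ or $H_0$.
\end{theorem}

\noindent{\bf Proof:} We use the standard chaining argument. Write $\varepsilon_n:=\varepsilon_n(K)$, and note that $\varepsilon_n(PK)\le\varepsilon_n$. For every $l\ge0$, choose an $m\varepsilon_{2^l}$-net of $mPK$ with at most $2^{2^l}$ points. For $b\in mPK$, let $b_l$ be a nearest point of this net. The difference $b_{l+1}-b_l$ takes at most $2^{2^{l+2}}$ values, each of norm at most $2m\varepsilon_{2^l}$. Hence, for every $j\ge0$,
$$
\E\sup_{b\in mPK}\lan z,b-b_j\ran\le Cm\sum_{l\ge j}2^{l/2}\varepsilon_{2^l}.
$$
The case $j=0$ shows that $w$ is bounded in terms of the constants in (i) or (ii).

Now let $n=2^j$. We have $\|b\|^2\ge\|b_j\|^2/2-m^2\varepsilon_n^2$. Each of the at most $2^n$ variables $\exp(\lan z,b_j\ran-\|b_j\|^2/2)$ has mean one. By Jensen's inequality, the expected maximum of their logarithms is at most $n$. Thus
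$$
\omega(m)\le n+m^2\varepsilon_n^2+Cm\sum_{l\ge j}2^{l/2}\varepsilon_{2^l}.
$$
In case (i), we take $n$ of order $m^{2/(2\alpha+1)}$, and all three terms are at most of this order. In case (ii), we take for $n$ a sufficiently large multiple of $(\log m)^{1/\beta}$, and the last two terms are bounded. Both claims now follow from \eqref{est}. \hfill$\Box$

\medskip
As an example, let $H=L_2$ on the unit ball of $\R^d$, $d\ge2$. Let $\cD$ be a fixed multiple of the set of ridge functions $(\theta\cdot x+b)_+^k$, with $|\theta|=1$ and $|b|\le2$. Here $k\ge0$ is an integer, and $k=0$ stands for the Heaviside function. By \cite{SX2}, condition \eqref{ent} holds with $\alpha=\frac12+\frac{2k+1}{2d}$, and we obtain the following.

\begin{cor}
For this dictionary and $f\in K$, the {\bf IRGA} produces a shallow network $f_m$ with at most $m$ neurons such that
$$
\big(\E\|f-f_m\|_{L_2}^2\big)^{1/2}\le C(d,k)\,m^{-\frac{d+2k+1}{2d+2k+1}}\log^5m,\qquad m\ge3 .
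$$
\end{cor}

For ReLU networks in two variables, for instance, the exponent is $5/7$.

\end{document}
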